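\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ucb}{\mathrm{UCB}}

\title{A Short Regret Analysis of the Multinomial Logit Bandit\\ with Linear Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
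\maketitle

\begin{abstract}
In the multinomial logit bandit, a player repeatedly offers at most $K$ of $N$ items and learns from the choices that users make. For utilities that are linear in $d$ features, Ou, Li, Zhu and Jin introduced the algorithm LUMB and stated the regret bound $O(dK\sqrt{T}(\log T)^2)$ over $T$ rounds. We give a short, self-contained proof, based on writing the regression error as a martingale with one bounded step per round. With the original confidence parameter, the proof gives the stronger bound $O(d\sqrt{KT}(\log T)^2)$ for every $T\ge e^{K+1}$. With the parameter enlarged at shorter horizons, it gives the stated bound for all $N$, $d$, $K$ and $T$. All constants are absolute. Some adjustment is necessary: when $K$ grows polylogarithmically with $T$, the original parameter can lead to regret $T^{1-o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
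A bandit player must balance learning about its actions against earning from them. In sequential subset selection, an action is a set of at most $K$ items, and the reward comes from the single item, if any, that the user picks. When the pick follows a \emph{multinomial logit} (MNL) model, regret $\tilde O(\sqrt{NT})$ is achievable with $N$ items and $T$ rounds \citep{agrawal}. To remove the dependence on $N$, \citet{ou} take the utilities to be linear in $d$ known features. Their algorithm, LUMB, repeats each offer until a user picks nothing, regresses the counts from these \emph{epochs} on the features, and selects sets by upper confidence bounds (UCB). Their main theorem bounds its regret by $O(dK\sqrt T(\log T)^2)$.

The original proof works epoch by epoch. It finds the distribution of the counts, conditions on the counts being small, and estimates the resulting bias. It then imports a self-normalized inequality and computes the expected reward of an epoch. There are eight lemmas, and the proof of one is postponed to a longer version. There is also a gap. The imported inequality needs the errors of the individual counts to be martingale differences, whereas counts from the same epoch are positively correlated.

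We analyze the same algorithm round by round. Our contributions are as follows.
\begin{itemize}
\item We prove the regret bound from three short lemmas. The distribution of the individual counts, their truncation, the bias term and the expected reward of an epoch all drop out. Beyond elementary facts, we cite only the maximal inequality for nonnegative supermartingales.
\item For the original parameter, every $K$ and all $T\ge e^{K+1}$, the proof improves the stated bound by a factor $\sqrt K$. Enlarging the parameter when $T<e^{K+1}$ gives the stated bound at every horizon.
\item We show that, with the original parameter, the bound cannot hold uniformly in $K$ and $T$. The original theorem is thus true as a statement about $T\to\infty$, and needs a correction if it is read uniformly.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:formulation} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:regret} contains the whole proof of the upper bound. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

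\section{Related Work}\label{sec:related}
Linear bandits are usually analyzed with a confidence ellipsoid and a determinant potential \citep{dani,abbasi}, and we follow that plan. Our ellipsoid comes from the method of mixtures \citep{pena,abbasi}. We apply it to the supermartingale of \citet[Lemmas 2.1 and B.1]{bercu}, whose proof through $\cosh y\le e^{y^2/2}$ we also borrow. Much more general vector inequalities are known \citep{whitehouse}, and we claim no new concentration technique. Potential bounds with $K$ updates at a time, like Lemma~\ref{lem:width}, are used for combinatorial semi-bandits \citep{takemura}.

For the MNL bandit, the epoch scheme and the validity of itemwise optimism are due to \citet{agrawal}. Lemma~\ref{lem:reward} merges their monotonicity and Lipschitz estimates, using the linearization of the reward found in \citet{rusmevichientong}. Our last step replaces a choice probability by the indicator of that choice, as \citet{saha} do for an algorithm without epochs.

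Later feature-based work obtains regret as low as $\tilde O(d\sqrt T)$ \citep{chen,oh,lee}. It concerns likelihood-based algorithms for the model $v_i=\exp(\bth^{*\top}\bx_i)$, so it does not imply a bound for LUMB. The closest work remains \citet{ou}, and we know of no other analysis of their algorithm. What we add is the per-round decomposition (\ref{eq:z}) of its regression error, the comparison (\ref{eq:epoch}) with its design matrix, and the counterexample.

\section{Problem Formulation}\label{sec:formulation}
Item $i\in\{1,\dots,N\}$ has a known reward $r_i\ge0$, a known feature $\bx_i\in\mathbb R^d$, and a utility $v_i=\bth^{*\top}\bx_i\ge0$, where $\bth^*$ is unknown. A set is \emph{feasible} if it has at most $K$ items. In round $t$ the player offers a feasible set $\overline S_t$ and observes a choice $c_t\in\overline S_t\cup\{0\}$. We call $c_t\neq0$ a \emph{purchase}. Given the past and $\overline S_t=S$, the choice probabilities are
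\[
p_0(S,\bv)=\frac1{1+\sum_{j\in S}v_j},\qquad p_i(S,\bv)=v_i\,p_0(S,\bv)\quad(i\in S).
\]
The expected reward and the regret are
\[
R(S,\bv)=\frac{\sum_{i\in S}v_ir_i}{1+\sum_{i\in S}v_i},\qquad
Reg(T,\bv)=\E\sum_{t=1}^T\big(R(S^*,\bv)-R(\overline S_t,\bv)\big),
\]
where $S^*$ maximizes $R(\cdot,\bv)$ over feasible sets.

We write $\E_t$ for expectation given everything before $c_t$ is drawn, including $\overline S_t$. Logarithms are natural unless a base is shown, $\preceq$ is the positive semidefinite order, and $\|\bx\|_{\bA}^2=\bx^\top\bA\bx$.

\section{Algorithm}\label{sec:algo}
We recall LUMB with regularization coefficient $1$, as in the original theorem. Its only other parameter is $\alpha>0$.

\subsection{Estimation of Linear Utility Function}
In epoch $l$, a set $S_l$ is offered up to and including the first round with $c_t=0$. Let $\mathcal E_l$ be these rounds, and let $\hat v_{i,l}$ count the purchases of item $i$ among them. With $\bG_l=\sum_{i\in S_l}\bx_i\bx_i^\top$, the estimate after $l\ge0$ epochs is
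\[
\bth_l=\bA_l^{-1}\bb_l,\qquad
\bA_l=\bI+\sum_{k=1}^l\bG_k,\qquad
\bb_l=\sum_{k=1}^l\sum_{i\in S_k}\hat v_{i,k}\bx_i .
\]

\subsection{Construction of Upper Confidence Bound}
Each item receives the index
\[
v^{\ucb}_{i,l}=\bth_l^\top\bx_i+(\sqrt2+\alpha)\sigma_{i,l},\qquad \sigma_{i,l}=\|\bx_i\|_{\bA_l^{-1}},
\]
and $S_{l+1}$ is a feasible maximizer of $R(\cdot,\bv_l^{\ucb})$. Our results allow any rule for ties, and any feasible offer if some index is negative. \citet{ou} set $\alpha$ equal to
\[
\alpha_0=2\log_2T\,\sqrt{2\log\big(2\sqrt T(1+T/d)^{d/2}\big)}
=2\log_2T\,\sqrt{d\log(1+T/d)+\log(4T)} .
\]

\section{Regret Analysis}\label{sec:regret}
We keep the normalization of the original paper.
\begin{assumption}\label{as:norm}
$\|\bth^*\|\le1$, and every item has $r_i\le1$ and $\|\bx_i\|\le1$. In particular, $v_i\le1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $N,d,K\ge1$ and $T\ge2$. Under Assumption~\ref{as:norm}, LUMB with
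$\alpha=\alpha_0\max\big\{1,\sqrt{(K+1)/\log T}\big\}$ satisfies
\[
Reg(T,\bv)=O\big(d\sqrt{KT}(\log T)^2+dK\sqrt T(\log T)^{3/2}\big)=O\big(dK\sqrt T(\log T)^2\big).
\]
If $T\ge e^{K+1}$, then $\alpha$ is the original parameter $\alpha_0$, and the bound is $O\big(d\sqrt{KT}(\log T)^2\big)$. All implied constants are absolute.
\end{theorem}

We first control the utilities, then the loss in one round, and finally sum over rounds. Since $Reg(T,\bv)\le T$, we may assume that $T\ge8$ and $dK\log T\le T$. We let the algorithm continue past round $T$, so that epochs $1,\dots,T$ are all completed. These epochs cover the first $T$ rounds. Put
\[
q_l=p_0(S_l,\bv)\ge\frac1{K+1},\qquad \kappa=4(K+1)\log T,\qquad D=d\log(1+KT/d).
\]
Then
\begin{equation}\label{eq:basic}
\log\det\bA_l\le D\quad(l\le T),\qquad\qquad \kappa(D+\log T)\le\alpha^2 .
\end{equation}
The first inequality is the AM--GM inequality with $\operatorname{tr}\bA_l\le d+KT$. For the second, note that $(2\log_2T)^2\ge8(\log T)^2$, and that $K\le T/d$ gives $D\le2d\log(1+T/d)$.

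\subsection{Analysis of Utility}
\begin{lemma}\label{lem:ucb}
With probability at least $1-2/\sqrt T$, all items $i$ and all $0\le l\le T$ satisfy
\[
0\le v^{\ucb}_{i,l}-v_i\le2(\sqrt2+\alpha)\sigma_{i,l}.
\]
\end{lemma}
\begin{proof}
Let $\bmm_l=\sum_{i\in S_l}v_i\bx_i=\bG_l\bth^*$. For $t\in\mathcal E_l$, define
\begin{equation}\label{eq:z}
\bz_t=\begin{cases}\bx_{c_t},&c_t\ne0,\\-\bmm_l,&c_t=0.\end{cases}
\end{equation}
Then $\E_t\bz_t=q_l\bmm_l-q_l\bmm_l=\mathbf 0$. Set
\[
\bs_t=\sum_{\tau\le t}\bz_\tau,\qquad
\bW_t=\kappa\bI+\sum_{\tau\le t}\big(\bz_\tau\bz_\tau^\top+\E_\tau[\bz_\tau\bz_\tau^\top]\big).
\]

\emph{Bounding $\bs_t$.} For real $y$, the inequalities $\cosh y\le e^{y^2/2}$ and $e^x\ge1+x$ give
\[
e^{y-y^2/2}\le2-e^{-y-y^2/2}\le1+y+y^2/2 .
\]
For fixed $\bxi\in\mathbb R^d$ and $y=\bxi^\top\bz_t$, it follows that $\E_t[e^{y-y^2/2}]\le e^{\E_t[y^2]/2}$. Hence $\exp(\bxi^\top\bs_t-\frac12\bxi^\top\bW_t\bxi)$ is a supermartingale. So is its Gaussian integral
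\[
Z_t=\Big(\frac\kappa{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{\bxi^\top\bs_t-\frac12\bxi^\top\bW_t\bxi}\,\mathrm d\bxi
=\frac{\exp\big(\frac12\|\bs_t\|^2_{\bW_t^{-1}}\big)}{\sqrt{\det(\bW_t/\kappa)}},\qquad Z_0=1.
\]
A nonnegative supermartingale started at $1$ ever exceeds a level $c$ with probability at most $1/c$ \citep{ville}. Thus $Z_t\le\sqrt T$ for all $t$, except with probability $1/\sqrt T$.

\emph{Bounding $\bW_t$.} Let $n_l=|\mathcal E_l|-1$. Given $S_l$, each round ends the epoch with probability $q_l$, so $\Prob(q_ln_l\ge x)\le e^{-x}$ for $x\ge0$. Thus $q_ln_l\le\frac32\log T$ for all $l\le T$, except with probability $1/\sqrt T$. Fix an outcome outside both exceptional events.

We have $\bx_i\bx_i^\top\preceq\bG_l$ for $i\in S_l$, and $\bmm_l\bmm_l^\top\preceq K\bG_l$ by Cauchy--Schwarz. For $t\in\mathcal E_l$, therefore,
\[
\E_t[\bz_t\bz_t^\top]=q_l\Big(\sum_{i\in S_l}v_i\bx_i\bx_i^\top+\bmm_l\bmm_l^\top\Big)\preceq(K+1)q_l\bG_l .
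\]
Since $1/(K+1)\le q_l\le1$ and $\log T\ge2$, epoch $l\le T$ increases $\bW$ by at most
\begin{equation}\label{eq:epoch}
\big(n_l+K+(n_l+1)(K+1)q_l\big)\bG_l\preceq2(K+1)(q_ln_l+1)\bG_l\preceq\kappa\bG_l .
\end{equation}

\emph{Conclusion.} Let $t$ be the last round of epoch $l\le T$, with $t=0$ if $l=0$. Summing (\ref{eq:epoch}) gives $\bW_t\preceq\kappa\bA_l$. By (\ref{eq:basic}),
\[
\|\bs_t\|^2_{\bA_l^{-1}}\le\kappa\|\bs_t\|^2_{\bW_t^{-1}}
=\kappa\big(\log\det(\bW_t/\kappa)+2\log Z_t\big)\le\kappa(D+\log T)\le\alpha^2 .
\]
Summing (\ref{eq:z}) gives $\bs_t=\bb_l-(\bA_l-\bI)\bth^*$, that is, $\bth_l-\bth^*=\bA_l^{-1}(\bs_t-\bth^*)$. As $\|\bth^*\|_{\bA_l^{-1}}\le1$, Cauchy--Schwarz yields $|\bth_l^\top\bx_i-v_i|\le(\alpha+1)\sigma_{i,l}$, and the lemma follows.
\end{proof}

Next we sum the widths $\omega_l=\sum_{i\in S_l}\sigma_{i,l-1}$ of the offered sets.
\begin{lemma}\label{lem:width}
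On every run, $\sum_{l=1}^T\omega_l\le\sqrt{2KTD}+2KD$.
\end{lemma}
\begin{proof}
The positive semidefinite matrix $\bA_{l-1}^{-1/2}\bG_l\bA_{l-1}^{-1/2}$ has trace $g_l=\sum_{i\in S_l}\sigma_{i,l-1}^2$. Hence $\det\bA_l\ge(1+g_l)\det\bA_{l-1}$, and the numbers $h_l=\log(1+g_l)$, $l\le T$, sum to at most $D$. If $g_l\le1$, then $\omega_l\le\sqrt{Kg_l}\le\sqrt{2Kh_l}$. If $g_l>1$, then $\omega_l\le K\le2Kh_l$, because each $\sigma_{i,l-1}\le1$. Sum over $l$ and use $\sum_l\sqrt{h_l}\le\sqrt{TD}$.
\end{proof}

\subsection{Analysis of Reward}
One deterministic inequality converts utility errors into regret.
\begin{lemma}\label{lem:reward}
If $u_i\ge v_i$ for all $i$, and $S$ is a feasible maximizer of $R(\cdot,\bu)$, then
\[
R(S^*,\bv)-R(S,\bv)\le p_0(S,\bv)\sum_{i\in S}(u_i-v_i).
\]
\end{lemma}
\begin{proof}
Let $\rho=R(S^*,\bv)\ge0$. For a set $Q$ and a nonnegative vector $\bw$, put
\[
f(Q,\bw)=\frac{R(Q,\bw)-\rho}{p_0(Q,\bw)}=\sum_{i\in Q}w_i(r_i-\rho)-\rho .
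\]
The feasible set $Q=\{i\in S^*:r_i\ge\rho\}$ has $f(Q,\bu)\ge f(S^*,\bv)=0$. Hence $R(S,\bu)\ge R(Q,\bu)\ge\rho$, so $f(S,\bu)\ge0$. Therefore
\[
-f(S,\bv)\le f(S,\bu)-f(S,\bv)=\sum_{i\in S}(u_i-v_i)(r_i-\rho)\le\sum_{i\in S}(u_i-v_i).\qedhere
\]
\end{proof}

\subsection{Upper Bound of Regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $l(t)$ be the epoch containing round $t$. On the event of Lemma~\ref{lem:ucb}, Lemma~\ref{lem:reward} bounds the loss in round $t\le T$ by the nonnegative quantity $2(\sqrt2+\alpha)q_{l(t)}\omega_{l(t)}$. Off that event the loss is at most $1$. Hence
\[
Reg(T,\bv)\le2\sqrt T+2(\sqrt2+\alpha)\,\E\sum_{t=1}^Tq_{l(t)}\omega_{l(t)} .
\]
Now $q_{l(t)}=\E_t[\mathbb I(c_t=0)]$, and $\omega_{l(t)}$ is determined before $c_t$ is drawn. Each epoch has exactly one round with $c_t=0$, so Lemma~\ref{lem:width} gives
\[
\E\sum_{t=1}^Tq_{l(t)}\omega_{l(t)}=\E\sum_{t=1}^T\mathbb I(c_t=0)\,\omega_{l(t)}
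\le\E\sum_{l=1}^T\omega_l\le\sqrt{2KTD}+2KD .
\]
This is $O(\sqrt{dKT\log T})$, because $D=O(d\log T)$ and $dK\log T\le T$. Multiplying by
\[
\sqrt2+\alpha=O\big(\sqrt d(\log T)^{3/2}+\sqrt{dK}\log T\big)
\]
proves the bound. If $T\ge e^{K+1}$, then $\alpha=\alpha_0$ and the first term dominates.
\end{proof}

\section{A Counterexample for Large Subsets}\label{sec:example}
This section is not needed for Theorem~\ref{thm:main}. It shows that $\alpha_0$ cannot be kept for all $K$ and $T$. The cause is that the $K$ counts of an epoch rise and fall together with its length, while the index treats them as $K$ separate observations.

\subsection{Setting}
Let $d=2$, $N=2K$, $\alpha=\alpha_0$, and let all rewards be $1$. There are $K$ \emph{good} items with feature $(1,0)$ and $K$ \emph{poor} items with feature $(0,a)$, where $a\in[\frac12,1]$. Take $\bth^*=(\frac12,\frac1{4a})$. The utilities are $\frac12$ and $\frac14$, and Assumption~\ref{as:norm} holds.

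Suppose that the group with feature norm $x$ has been offered in $j$ epochs, with $Y$ purchases in total. Each of its items then has index
\[
U(x,j,Y)=\frac{Y}{x^{-2}+jK}+\frac{\sqrt2+\alpha_0}{\sqrt{x^{-2}+jK}}>0 .
\]
This is strictly increasing in $x$, so only countably many $a$ allow a tie $U(a,j,Y)=U(1,j',Y')$. Fix any other $a$. With unit rewards, $R(S,\bu)$ increases with $\sum_{i\in S}u_i$. Thus LUMB always offers the whole group with the larger index.

We may draw in advance the numbers of purchases in the successive epochs of each group. They form two independent i.i.d.\ sequences of geometric variables on $\{0,1,\dots\}$, with means $K/2$ and $K/4$.

\subsection{Results}
\begin{theorem}\label{thm:lower}
Fix $\gamma>2$ and let $K=\lceil(\log T)^\gamma\rceil$. On the instance above, LUMB with $\alpha=\alpha_0$ has $Reg(T,\bv)\ge T^{1-o(1)}$ as $T\to\infty$, whereas $dK\sqrt T(\log T)^2=T^{1/2+o(1)}$.
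\end{theorem}
\begin{proof}
Let $\epsilon=1/200$, and take $T$ so large that $\epsilon K\ge1$. Let $Y_j$ be the total number of purchases in the first $j$ epochs of the poor group. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
\[
\E\, e^{-Y_1/(\epsilon K)}=\frac1{1+\frac K4\big(1-e^{-1/(\epsilon K)}\big)}\le8\epsilon .
\]
Markov's inequality gives $\Prob(Y_j\le2\epsilon jK)\le(8e^2\epsilon)^j\le3^{-j}$. So with probability at least $\frac12$, we have $Y_j>2\epsilon jK$ for every $j\ge1$. In that case the poor index always exceeds $\epsilon$: this is clear for $j=0$, and follows from $a^{-2}\le4\le jK$ for $j\ge1$.

Let $n=\lceil(\sqrt2+\alpha_0)^2/(\epsilon^2K)\rceil$. Independently, with probability $(1+K/2)^{-n}$, the first $n$ terms of the good sequence are all zero. Each of those epochs lasts one round, and after all $n$ of them the good index is $U(1,n,0)<\epsilon$.

When both events occur, the good group is therefore offered in at most $n$ rounds. Every other round loses $\frac4{K+4}-\frac2{K+2}\ge\frac1K$, so
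\[
Reg(T,\bv)\ge\frac{T-n}{2K(1+K/2)^n}.
\]
Finally, $\alpha_0^2=O((\log T)^3)$ gives $n=O(1+(\log T)^{3-\gamma})$. Hence $n\log K=o(\log T)$, and the right side is $T^{1-o(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Although LUMB updates once per epoch, its regression error is a sum of bounded mean-zero steps, one per round. This gives a short proof of the $O(dK\sqrt T(\log T)^2)$ regret bound that accounts for the dependence among the counts. The original parameter suffices when $K\le\log T-1$, and it can fail when $K=\lceil(\log T)^\gamma\rceil$ with $\gamma>2$. The parameter of Theorem~\ref{thm:main} works for every $K$. We have not determined whether the enlargement is needed between these two ranges.

\end{document}
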